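# Continuous log-concave densities have smooth outer depth contours

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* primary 62H05; secondary 52A20, 60E05, 90C15

*Keywords:* Halfspace depth; Smooth contour; Floating body; Log-concave distribution; Value-at-Risk

**Abstract.** A smooth Tukey depth contour reveals the exact probability of each of its tangent halfspaces. We prove that every continuous log-concave density on $\mathbb R^d$, symmetric or not, has smooth depth contours at all sufficiently small levels. The result extends to continuous $\kappa$-concave densities with $\kappa>-1$ and fails at $\kappa=-1$. For discontinuous densities with $\kappa>-1$, a sign condition on the facets of the support decides the question, apart from a borderline case. We also obtain levels that do not depend on the dimension. In particular, the sum of $n\ge2$ independent copies of any random vector with a log-concave density has smooth contours at every level up to $\max\{1/1000,\ 1/2-C/\sqrt n\}$, where $C$ is an absolute constant. The main step is to split the moment of inertia of a hyperplane section into two parts, each with a concavity property.

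## 1. Introduction

The contours of Tukey's depth [23] serve as multivariate quantiles, but the probability cut off by a tangent hyperplane need not equal the level of the contour. Kong and Zuo [14] showed that it does when the contour is smooth and hyperplanes have probability zero; see also Kong and Mizera [13]. They deduced that smooth contours characterize the distribution, which general contours do not [20]. They also suggested that typical distributions might have smooth contours, and reported that they had no formal condition to this effect beyond elliptical symmetry. Brunel [6] raised the closely related question of when every directional quantile hyperplane touches the contour.

The latter property has several other names. It is the existence of Dupin's floating body [21], the subadditivity of Value-at-Risk over all linear portfolios, and the convexity of linear chance constraints. The general results known to us are of three kinds.

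- Under central symmetry, the property holds at every level below $1/2$ for convex bodies and log-concave measures, by the work of Meyer and Reisner and of Ball [18,19]; see also [15]. Bobkov [3] extended this to symmetric $\kappa$-concave measures with $\kappa\ge-1$.
- Without symmetry, it holds at small levels for uniform distributions on sufficiently smooth, positively curved convex bodies; see Leichtweiss [16].
- Convexity or subadditivity at extreme levels has been obtained for particular models and tail classes [1,7,8,9,11].

We show that neither symmetry nor curvature is needed. Every continuous log-concave density has smooth contours at all sufficiently small levels, and so does the uniform distribution on every convex body without facets. Heavy tails are allowed as long as the distribution is $\kappa$-concave with $\kappa>-1$, and this range is exact. Within this class the only possible obstruction is a facet of the support at which the density jumps, and we determine which facets obstruct, apart from a borderline case. Some restriction on the level is unavoidable, since the innermost contours are not smooth unless the distribution is halfspace symmetric.

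Our starting point is the classical link between the curvature of a floating body and the moments of inertia of hyperplane sections. Its statistical form is the formula for the second derivatives of quantiles and expected shortfall [2,10]. The new ingredient is an inequality that controls the derivative of these moments by a single one-dimensional marginal density.

## 2. Definitions and notation

Let $d\ge2$, and let $X$ be a random vector in $\mathbb R^d$ with distribution $P$ and density $f$. Following Borell [4], we call $P$ and $f$ *$\kappa$-concave* if

$$f=e^{-V}\quad(\kappa=0),\qquad\text{or}\qquad f=V^{-(d+\nu)},\ V>0\quad(\kappa=-1/\nu<0),$$

where $V$ is convex and may take the value $+\infty$. The case $\kappa=0$ is log-concavity, and the classes grow as $\kappa$ decreases. The Student distribution with $\nu$ degrees of freedom is $(-1/\nu)$-concave.

We always take $V$ lower semicontinuous. Thus $f$ is upper semicontinuous, and continuous off the boundary of its convex support. Integrability forces $V$ to grow at least linearly, so for $\kappa>-1$ there are $C<\infty$ and $\nu>1$ with

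$$f(x)\le C(1+|x|)^{-d-\nu}.\tag{1}$$

For $u\ne0$, the variable $u^TX$ has a density $g_u$ that is positive on an interval $(a_u,b_u)$ and zero outside its closure. For $0<p<1$ define $Q(p,u)$ by $\mathbb P[u^TX\ge Q(p,u)]=p$, and put $Q(p,0)=0$. The function $Q$ is continuous, and positively homogeneous in $u$.

The Tukey depth of $x$ is $\inf_{u\neq0}\mathbb P[u^TX\ge u^Tx]$. As in [14], the $p$-th *depth contour* is the set of points of depth at least $p$, namely

$$D(p)=\{x: u^Tx\le Q(p,u)\text{ for all }u\}.$$

It is *smooth* if it has interior points and exactly one tangent hyperplane at each boundary point.

If $Q(p,\cdot)$ is convex, then it is the support function of $D(p)$, and every tangent halfspace has probability $p$. A smooth contour always has this property, which is the retrieval theorem of [14] in the present setting. Indeed, at a boundary point $x$ some unit vector satisfies $u^Tx=Q(p,u)$. This vector must be the unique outer normal at $x$, and every unit vector is an outer normal somewhere.

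Now let $\kappa>-1$. For linearly independent $u,v$ put

$$m_k(t)=\frac1{|u|}\int_{u^Tx=t}(v^Tx)^kf(x)\,dx,\qquad k=0,1,2,$$

where the integral is with respect to $(d-1)$-dimensional volume. These integrals are finite by (1), and $m_0=g_u$. Put

$$w(t,c)=m_2(t)-2c\,m_1(t)+c^2m_0(t).$$

Where $g_u(t)>0$, this is minimized at $c=\mu(t)=m_1(t)/m_0(t)$. The minimum is the *moment of inertia* of the section,

$$W_{u,v}(t)=g_u(t)\operatorname{Var}(v^TX\mid u^TX=t).$$

We say that $P$ has a *cliff* in the unit direction $u$ if $b_u<\infty$ and $g_u(b_u)>0$. A cliff requires a facet of the support, that is, a face of dimension $d-1$, on which $f$ does not vanish.

For $a_u<t<b_u$, and also for $t=b_u$ at a cliff, define

$$I(u,v,t)=\partial_t^-w(t,c)\big|_{c=\mu(t)}\in[-\infty,\infty).$$

The left derivative exists by Lemma A.1 below. If the $m_k$ are differentiable, then $I=W_{u,v}'$. Thus $I<0$ means that the moment of inertia decreases as the hyperplane moves outward.

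## 3. Smoothness criterion and smoothness theorems

Our first theorem gives a condition for the smoothness of one contour in terms of univariate marginals alone. Put

$$c_0=2e^{-2},\qquad c_\kappa=\Big(\frac{\nu-1}{\nu+1}\Big)^{\nu+1}\quad\text{for }\kappa=-1/\nu\in(-1,0).$$

**Theorem 3.1.** *Let $P$ be $\kappa$-concave with $-1<\kappa\le0$. Suppose that for every unit vector $u$,*

$$g_u(Q(p,u))<c_\kappa\sup_{t<Q(p,u)}g_u(t).\tag{2}$$

*Then $D(p)$ is smooth. More precisely, it is the Minkowski sum of a compact convex set and a ball of positive radius.*

Condition (2) asks only that each marginal density has fallen by a fixed factor before the quantile is reached. At small levels this can fail only near a cliff. An analysis of cliffs leads to our main result.

**Theorem 3.2.** *Let $P$ be $\kappa$-concave with $-1<\kappa\le0$.*

(i) *Suppose that $P$ has no cliff or, more generally, that $I(u,v,b_u)<0$ for every cliff $u$ and every unit vector $v\perp u$. Then there is $p_0>0$ such that $D(p)$ is smooth for all $0<p\le p_0$.*

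(ii) *Conversely, if $D(p)$ is smooth for all sufficiently small $p$, or merely $Q(p,\cdot)$ is convex for all such $p$, then $I(u,v,b_u)\le0$ for every cliff $u$ and every unit vector $v\perp u$.*

*The assumption $\kappa>-1$ cannot be relaxed: there is a continuous $(-1)$-concave density on $\mathbb R^2$ none of whose depth contours is smooth.*

**Corollary 3.1.** *Let $P$ be $\kappa$-concave with $-1<\kappa\le0$. Suppose that its density is continuous on $\mathbb R^d$, or that its support has no facet. Then there is $p_0>0$ such that for all $0<p\le p_0$:*

(a) *$D(p)$ is smooth, and each of its tangent halfspaces has probability exactly $p$;*

(b) *$Q(p,u+u')\le Q(p,u)+Q(p,u')$ for all $u,u'\in\mathbb R^d$;*

(c) *the set $\{u:\mathbb P[u^TX\le1]\ge1-p\}$ is convex.*

The corollary is immediate, because either assumption excludes cliffs and the set in (c) is $\{u:Q(p,u)\le1\}$. Part (b) is exact subadditivity of Value-at-Risk, with one threshold for all portfolios, long or short. Part (c) is the eventual convexity of the linear chance constraint.

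The corollary covers skew-normal and hyperbolic distributions, Dirichlet distributions with all parameters above one, and all their affine images of full rank. It covers the skewed heavy-tailed densities proportional to $(\sqrt{1+|x|^2}+\beta^Tx)^{-d-\nu}$ with $|\beta|<1$ and $\nu>1$. It also shows that every strictly convex body has smooth Dupin floating bodies at all small levels. By Klee's theorem [12], this includes the typical convex body in the sense of Baire category.

The sign of $I$ at a cliff is often easy to find. For the uniform distribution on a simplex it is positive, since sections grow as they approach a facet. For a cube it is zero. This is consistent with the corners found by Rousseeuw and Ruts [22] for the triangle and the square.

For independent log-concave coordinates with densities $f_i$, the only possible cliffs are the coordinate directions $\pm e_i$, and

$$I(e_i,v,b)=f_i'(b-)\operatorname{Var}(v^TX),\qquad b=b_{e_i}.$$

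Hence the outer contours are smooth if, at each finite endpoint, each $f_i$ either vanishes or has negative outward slope. An exponential coordinate violates the necessary condition (ii). Theorem 3.2 leaves undecided only the case in which $I\le0$ at all cliffs and $I=0$ somewhere.

The restriction to outer contours is necessary; compare [21]. Suppose that the maximal depth $p^*$ is less than $1/2$, that is, $P$ is not halfspace symmetric. If $D(p)$ were smooth along a sequence $p\uparrow p^*$, then $Q(p^*,\cdot)$ would be convex. The set $D(p^*)$ would have width $Q(p^*,u)+Q(p^*,-u)>0$ in every direction, and its interior points would have depth above $p^*$. This is impossible. So, for continuous log-concave densities, the suggestion in [14] is right for the outer contours and, without halfspace symmetry, wrong for the innermost ones.

The level $p_0$ in Theorem 3.2 depends on $P$. Theorem 3.1 makes it explicit, and independent of the dimension, in several common situations.

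**Corollary 3.2.** *Let $f=e^{-V}$ be log-concave, with covariance matrix $\Sigma$. In any dimension $d\ge2$, the contour $D(p)$ is smooth in each of the following cases.*

(a) *$V$ is twice continuously differentiable on $\mathbb R^d$, all eigenvalues of $\nabla^2V$ lie in $[a,b]\subset(0,\infty)$, and $p\le0.05\sqrt{a/b}$.*

(b) *$f$ is weakly differentiable on $\mathbb R^d$, its Fisher information matrix $J=\int\nabla f\,\nabla f^T/f$ satisfies $J\preceq j\,\Sigma^{-1}$, and $p\le0.006/j$.*

(c) *$X$ is the sum of two independent vectors with log-concave densities, whose covariance matrices satisfy $\lambda^{-1}\Sigma_1\preceq\Sigma_2\preceq\lambda\Sigma_1$, and $p\le0.0015/\sqrt\lambda$.*

For an invertible linear mixture of independent sources, one may take $j$ in (b) to be the largest Fisher information of a standardized source. Part (c) needs no regularity of the summands, so adding two independent copies removes the obstruction of Theorem 3.2(ii). With more summands, smoothness spreads to almost all levels.

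**Theorem 3.3.** *There is an absolute constant $C$ with the following property. Let $X_1,\dots,X_n$, $n\ge2$, be independent with a common log-concave density on $\mathbb R^d$, $d\ge2$. Then the $p$-th depth contour of $X_1+\dots+X_n$ is smooth whenever*

$$0<p\le\max\Big\{\frac1{1000},\ \frac12-\frac C{\sqrt n}\Big\}.$$

*For $n=1$ no positive bound is valid, and the order $n^{-1/2}$ cannot be improved.*

The conclusion is exact, and holds for each fixed $n$ down to arbitrarily small levels, where the normal approximation gives no information.

## Appendix. Proofs of the theorems

### A.1. Two lemmas

Throughout this subsection $-1<\kappa\le0$. Put

$$L(z)=\log z\quad(\kappa=0),\qquad L(z)=(\nu-1)\big(1-z^{-1/(\nu-1)}\big)\quad(\kappa=-1/\nu),$$

with $L(0)=-\infty$. The function $L$ is strictly increasing, $L(1)=0$ and $L'(1)=1$. Split $w=w_++w_-$, where

$$w_\pm(t,c)=\frac1{|u|}\int_{u^Tx=t}(v^Tx-c)_\pm^2\,f(x)\,dx.$$

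Both parts are positive at $c=\mu(t)$ whenever $g_u(t)>0$.

**Lemma A.1.**

(a) *The functions $m_k$ and $w_\pm$ are jointly continuous in $(u,v,t,c)$ on the set $a_u<t<b_u$.*

(b) *For each $A>0$, the function $L(w_\pm(t,c)/A)$ is concave in $(t,c)\in\mathbb R^2$.*

(c) *Let $t\in(a_u,b_u)$, or let $t=b_u$ at a cliff, and suppose that $w_\pm(t,c)>0$. Then $w_\pm(\cdot,c)$ is left continuous at $t$, and*

$$\partial_t^-w_\pm(t,c)\le-\frac{w_\pm(t,c)}{t-t_0}\,L\Big(\frac{w_\pm(t_0,c)}{w_\pm(t,c)}\Big),\qquad t_0<t.\tag{3}$$

*The right side converges to the left side as $t_0\uparrow t$.*

(d) *The function $I(u,v,t)$ is upper semicontinuous on the set $a_u<t<b_u$.*

**Proof.** A hyperplane that meets the interior of the support meets its boundary in a set of $(d-1)$-dimensional volume zero. Parametrize nearby hyperplanes by rigid motions. Then (a) follows from (1) and dominated convergence.

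For (b) and $\kappa=0$, the integrand is log-concave in $(x,c)$, and Prékopa's theorem applies. For $\kappa<0$ we use two standard facts [4,5]. Call a nonnegative function concave of order $\gamma\neq0$ if its positivity set is convex and its $\gamma$-th power there is concave for $\gamma>0$, or convex for $\gamma<0$.

- By Hölder's inequality, a product of functions of orders $\alpha,\beta$ with $\alpha+\beta>0$ has order $\gamma$, where $1/\gamma=1/\alpha+1/\beta$.
- By the Borell–Brascamp–Lieb inequality, integrating a function of order $\gamma>-1/k$ over $k$ of its variables gives a function of order $s$, where $1/s=1/\gamma+k$.

Here $\alpha=1/2$, $\beta=-1/(d+\nu)$ and $k=d-1$. The condition $\gamma>-1/k$ is exactly $\nu>1$, and $1/s=1-\nu$. This proves (b).

For (c), only left continuity at a cliff needs comment, since the rest is the chord inequality for concave functions. Join a point of the facet where the integrand is positive to an interior point of the support. This shows that $w_\pm(t_0,c)>0$ for $t_0<b_u$ close to $b_u$. Concavity then gives $\liminf_{t_0\uparrow b_u}w_\pm(t_0,c)\ge w_\pm(b_u,c)$. The opposite inequality for the upper limit follows from (1), the upper semicontinuity of $f$ and Fatou's lemma.

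For (d), take $c=\mu(t)$ and $t_0=t-\delta$ in (3), and add over the two signs. Near any given point, and for small $\delta$, this is a continuous upper bound for $I$. At the given point it tends to $I$ as $\delta\downarrow0$. ∎

The next lemma is the classical connection mentioned in the introduction, in a form that needs no differentiability of $f$.

**Lemma A.2.**

(a) *If $I(u,v,Q(p,u))<0$ for all orthonormal $u,v$, then $D(p)$ is the Minkowski sum of a compact convex set and a ball of positive radius. In particular, it is smooth.*

(b) *If $Q(p,\cdot)$ is convex for all $p<p_0$, then each $W_{u,v}$ is nonincreasing on $(Q(p_0,u),b_u)$.*

**Proof.** Put $u_\varepsilon=u+\varepsilon v$ and $G(\varepsilon,t)=\mathbb E(u_\varepsilon^TX-t)_+$, which is finite by (1). Then

$$G_t=-\mathbb P[u_\varepsilon^TX>t],\qquad G_\varepsilon=\mathbb E[v^TX;\ u_\varepsilon^TX>t].$$

By Fubini's theorem and Lemma A.1(a), $G$ is twice continuously differentiable where $t$ is interior to the range of $u_\varepsilon^TX$. There

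$$G_{tt}=m_0,\qquad G_{t\varepsilon}=-m_1,\qquad G_{\varepsilon\varepsilon}=m_2,$$

with the $m_k$ computed for the pair $(u_\varepsilon,v)$. Now

$$Z(p,\varepsilon):=\int_0^pQ(q,u_\varepsilon)\,dq=\min_t\{pt+G(\varepsilon,t)\},$$

and the minimum is attained at $t=Q(p,u_\varepsilon)$. The implicit function theorem gives $Z_{\varepsilon\varepsilon}=m_2-m_1^2/m_0$ at that point. Hence for $p<p'$,

$$\frac{d^2}{d\varepsilon^2}\int_p^{p'}Q(q,u_\varepsilon)\,dq=W_{u_\varepsilon,v}(Q(p',u_\varepsilon))-W_{u_\varepsilon,v}(Q(p,u_\varepsilon)).\tag{4}$$

Part (b) follows at once.

For (a), Lemma A.1(d) and compactness give $\delta>0$ such that $I(u_\varepsilon,v,t)\le-\delta$ whenever $u,v$ are orthonormal, $|\varepsilon|\le\delta$ and $Q(p+\delta,u_\varepsilon)\le t\le Q(p,u_\varepsilon)$.

We have $W(t')\le w(t',\mu(t))$, with equality at $t'=t$. Also $\partial_t^+w_\pm\le\partial_t^-w_\pm$ by concavity. So the upper right Dini derivative of the continuous function $W$ is at most $I$. Therefore, for $p<p'\le p+\delta$, the right side of (4) is at least

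$$\delta\,\big(Q(p,u_\varepsilon)-Q(p',u_\varepsilon)\big)\ge r(p'-p).$$

Here $r=\delta/M$, where $M$ bounds all the densities $g_{u_\varepsilon}$; it is finite by (1).

Divide by $p'-p$ and let $p'\downarrow p$. We find that $Q(p,u_\varepsilon)-r\varepsilon^2/2$ is convex for $|\varepsilon|\le\delta$. So is $Q(p,u_\varepsilon)-r|u_\varepsilon|$, because the second derivative of $\sqrt{1+\varepsilon^2}$ is at most one.

By homogeneity, $h=Q(p,\cdot)-r|\cdot|$ is locally convex along every line that misses the origin. By continuity it is convex on $\mathbb R^d$. Thus $h$ is the support function of a compact convex set $K$, and $D(p)$ is the sum of $K$ and the ball of radius $r$. ∎

### A.2. Proof of Theorem 3.1

Let $a_u<t<b_u$, and let $t_0<t$ satisfy $g_u(t_0)>0$. Put $R=g_u(t)/g_u(t_0)$. We prove that

$$(t-t_0)\,\frac{I(u,v,t)}{W_{u,v}(t)}\le
\begin{cases}2+\log(R/2),&\kappa=0,\\[2pt](\nu+1)R^{1/(\nu+1)}-(\nu-1),&\kappa=-1/\nu.\end{cases}\tag{5}$$

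The right side is negative exactly when $R<c_\kappa$. The theorem then follows from Lemma A.2(a).

Write $g=g_u(t)$, $g_0=g_u(t_0)$, $W=W_{u,v}(t)$, $\mu=\mu(t)$, $\mu_0=\mu(t_0)$ and $w_\pm=w_\pm(t,\mu)$. Put

$$\phi=\frac1{|u|}\int_{u^Tx=t}(v^Tx-\mu)_+f\,dx=\frac1{|u|}\int_{u^Tx=t}(v^Tx-\mu)_-f\,dx.$$

The two integrals agree because $\mu$ is the conditional mean. We have $\partial_cw_\pm(t,\mu)=\mp2\phi$.

The concave function $w_\pm L(w_\pm(\cdot,\cdot)/w_\pm)$ is finite near $(t,\mu)$, vanishes at that point, and is differentiable there in its second variable. Hence $(\partial_t^-w_\pm(t,\mu),\mp2\phi)$ is one of its supergradients. Evaluating the supporting plane at any point $(t_0,c_\pm)$ gives

$$(t-t_0)\,\partial_t^-w_\pm(t,\mu)\le\mp2\phi\,(c_\pm-\mu)-w_\pm L\Big(\frac{w_\pm(t_0,c_\pm)}{w_\pm}\Big).\tag{6}$$

We use different comparison points for the two signs, namely $c_\pm=\mu_0\mp r$ with $r>0$. Jensen's inequality on the section at $t_0$ gives $w_\pm(t_0,c_\pm)\ge g_0r^2$. When the two inequalities (6) are added, the unknown difference $\mu_0-\mu$ cancels:

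$$(t-t_0)\,I\le4\phi r-\sum_\pm w_\pm L(g_0r^2/w_\pm).\tag{7}$$

Let $g_\pm$ be the parts of $g$ coming from the two sides of $v^Tx=\mu$. The Cauchy–Schwarz inequality gives $\phi^2\le w_\pm g_\pm$, and hence $\phi^2(1/w_++1/w_-)\le g$. With $x_\pm=w_\pm/W$ and $y=x_+x_-\le1/4$, this reads $\phi^2\le gWy$. Taking $r=\rho\sqrt{W/g}$ in (7), we obtain for every $\rho>0$

$$(t-t_0)\frac IW\le4\rho\sqrt y-\sum_\pm x_\pm L\Big(\frac{\rho^2}{Rx_\pm}\Big).\tag{8}$$

If $\kappa<0$, the right side is at most $2\rho-L(\rho^2/R)$. The choice $\rho=R^{1/(\nu+1)}$ gives (5).

If $\kappa=0$, take $\rho=1/(2\sqrt y)$. By concavity of the logarithm and $x_+^2+x_-^2=1-2y$, the right side of (8) is

$$2+\sum_\pm x_\pm\log(4yRx_\pm)\le2+\log\big(4y(1-2y)R\big)\le2+\log(R/2).\qquad∎$$

### A.3. Proof of Theorem 3.2

*Part (i).* By Lemma A.2(a), it is enough to rule out sequences $p_n\to0$ and orthonormal pairs $(u_n,v_n)\to(u,v)$ with

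$$I(u_n,v_n,t_n)\ge0,\qquad t_n=Q(p_n,u_n).$$

Suppose that such sequences exist, and fix $t_0\in(a_u,b_u)$. Since $\mathbb P[u_n^TX\ge t_0]$ has a positive limit, $t_n>t_0$ for large $n$. As $t_0$ is arbitrary, $\liminf t_n\ge b_u$. By (5) and Lemma A.1(a),

$$\liminf g_{u_n}(t_n)\ge c_\kappa\, g_u(t_0)>0.\tag{9}$$

In view of (1), the sequence $t_n$ is bounded. We may assume that $t_n\to b\ge b_u$.

Let $H=\{x:u^Tx=b\}$. Choose rigid motions $R_n$ that tend to the identity and map $H$ onto $\{x:u_n^Tx=t_n\}$. The functions $f\circ R_n$ on $H$ have a common majorant of the form (1). Along a subsequence they converge weak-star in $L^\infty(H)$ to a function $f_\infty$. The majorant ensures convergence of their integrals against continuous functions of at most quadratic growth.

Upper semicontinuity gives $0\le f_\infty\le f$ almost everywhere on $H$, and (9) gives $\int_Hf_\infty>0$. Hence $b=b_u$, and $u$ is a cliff. If $P$ has no cliff, the proof is complete.

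Otherwise, the conditional means of $v_n^TX$ on the $n$-th sections converge to the mean $c$ of $v^Tx$ under the normalized density $f_\infty$. The corresponding values of $w_\pm$ converge to

$$A_\pm=\int_H(v^Tx-c)_\pm^2f_\infty\,dx,\qquad 0<A_\pm\le w_\pm(b,c).$$

Here and below, $w_\pm$ refers to the limiting pair $(u,v)$.

Fix $t_0<b$ so close to $b$ that $w_\pm(t_0,c)>0$. Apply (3) to the $n$-th section, add over the signs and let $n\to\infty$. By Lemma A.1(a),

$$0\le-\sum_\pm A_\pm L\Big(\frac{w_\pm(t_0,c)}{A_\pm}\Big).\tag{10}$$

Let $t_0\uparrow b$. By left continuity, $\sum_\pm A_\pm L(w_\pm(b,c)/A_\pm)\le0$. Both terms are nonnegative, so $A_\pm=w_\pm(b,c)$. It follows that $f_\infty=f$ almost everywhere on $H$, and therefore $c=\mu(b)$.

Now return to (10), divide by $b-t_0$, and let $t_0\uparrow b$. Lemma A.1(c) gives $I(u,v,b)\ge0$, contrary to the hypothesis.

*Part (ii).* Let $u$ be a cliff and $b=b_u$. By Lemma A.1(c), $w(\cdot,c)$ is left continuous at $b$ for all $c$ near $\mu(b)$. Hence so are $m_0,m_1,m_2$ and $W=W_{u,v}$. By Lemma A.2(b), $W$ is nonincreasing near $b$. Thus for $t<b$ close to $b$,

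$$w(t,\mu(b))\ge W(t)\ge W(b)=w(b,\mu(b)).$$

This gives $I(u,v,b)\le0$.

*The case $\kappa=-1$.* Let

$$f(t,y)=C\,\frac{(t^2-y^2-1)^3}{t^9}\quad\text{for }t\ge\sqrt{1+y^2},$$

and let $f=0$ elsewhere. This function is continuous. It equals $CV^{-3}$, where $V(t,y)=t\,\psi(1/t,y/t)$ and $\psi(x,z)=(1-x^2-z^2)^{-1}$ on the open unit disc. Since $\psi$ is convex, so is its perspective $V$. Thus $f$ is $(-1)$-concave.

The map $(x,z)=(1/t,y/t)$ has Jacobian of modulus $t^{-3}$. It transforms $f$ into the density $C(1-x^2-z^2)^3$ on the half disc $x>0$. In particular, $f$ can be normalized.

Fix $p\in(0,1)$, and put $q=Q(p,(1,0))>1$ and $x_0=1/q$. The halfplane $\{t+\varepsilon y\ge q\}$ becomes $\{x\le x_0(1+\varepsilon z)\}$. As $\varepsilon$ changes from $0$ to a value in $(0,1)$, this set gains a wedge in $\{x>x_0,\ z>0\}$ and loses a wedge in $\{0<x<x_0,\ z<0\}$.

The reflection $(x,z)\mapsto(2x_0-x,-z)$ maps the first wedge into the second, up to a null set. It brings each point closer to the origin, so it strictly increases the density. The probability therefore decreases, and $Q(p,(1,\varepsilon))<q$. By symmetry $Q(p,(1,-\varepsilon))<q$ as well. Hence $Q(p,\cdot)$ is not convex, and $D(p)$ is not smooth. ∎

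### A.4. Proof of Corollary 3.2

Suppose that (2) fails for a unit vector $u$. Write $g=g_u$, $M=\sup g$ and $\sigma^2=u^T\Sigma u$. There is then $t\in[Q(p,u),b_u)$ with $g(t)\ge c_0M$. Indeed, either $Q(p,u)$ itself has this property, or the supremum of $g$ is approached to its right. Consequently

$$p\ge\int_t^\infty g.$$

We bound this integral from below in each case. We use the fact that every density satisfies $M^2\ge1/(12\sigma^2)$, and that a log-concave density satisfies $M\le1/\sigma$ [17].

(a) Put $U=-\log g$. The function $U(s)-as^2/2$ is convex by Prékopa's theorem, and $bs^2/2-U(s)$ is convex by Hölder's inequality. The first fact gives $M\ge\sqrt{a/(2\pi)}$. With $h=\log(1/c_0)$, the second gives

$$U'(t)^2\le2b\,(U(t)-\min U)\le2bh.$$

Writing $\Phi$ for the standard normal distribution function, we obtain

$$p\ge e^{-h}M\int_0^\infty e^{-s\sqrt{2bh}-bs^2/2}\,ds\ge\sqrt{a/b}\;\Phi(-\sqrt{2h})>0.052\sqrt{a/b}.$$

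(b) Put $z=\Sigma u/\sigma^2$, so that $u^Tz=1$ and $z^TJz\le j/\sigma^2$. By the Cauchy–Schwarz inequality,

$$g(t)=-\int_{u^Tx>t}z^T\nabla f\,dx\le\sqrt{pj}/\sigma.$$

Hence $p\ge c_0^2/(12j)>0.006/j$.

(c) Write $g=g_1*g_2$, where $g_i$ has supremum $M_i$ and variance $\sigma_i^2$. Since $g_1$ is unimodal, for $s>0$ we have

$$g(t)-g(t+s)\le M_2\int(g_1(x)-g_1(x+s))_+\,dx\le M_1M_2\,s.$$

Therefore

$$p\ge\frac{g(t)^2}{2M_1M_2}\ge\frac{c_0^2\,\sigma_1\sigma_2}{24(\sigma_1^2+\sigma_2^2)}\ge\frac{c_0^2}{48\sqrt\lambda}>\frac{0.0015}{\sqrt\lambda}.$$

Each conclusion contradicts the assumed bound on $p$. Thus (2) holds, and Theorem 3.1 applies. ∎

### A.5. Proof of Theorem 3.3

Split the sum into blocks of $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ terms. Both blocks are log-concave, and Corollary 3.2(c) with $\lambda=2$ covers $p\le1/1000$.

For the other bound we combine Lemma A.2(a) with exponential tilting. By enlarging $C$, we may assume that $n$ exceeds any given absolute constant. All constants below are absolute.

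*Step 1: a uniform local limit theorem.* Let $(\xi,\eta)$ be log-concave with mean zero and identity covariance. Its moments of order at most four are bounded by an absolute constant, and the density of $\xi$ is unimodal and at most one [17].

Put $\chi_k(z)=\mathbb E[\eta^ke^{iz\xi}]$. Since $\mathbb E\eta=\mathbb E\xi\eta=0$, Taylor's formula gives

$$|\chi_0(z)-e^{-z^2/2}|\le C|z|^3,\qquad|\chi_1(z)|\le Cz^2,\qquad|\chi_2(z)-\chi_0(z)|\le C|z|.\tag{11}$$

The density of $\xi$ has total variation at most two, so $|\chi_0(z)|\le2/|z|$. For $0<|z|<4$, iterate the standard inequality $1-|\chi_0(2z)|^2\le4(1-|\chi_0(z)|^2)$ until the argument has modulus in $[4,8)$. This gives $1-|\chi_0(z)|^2\ge3z^2/256$. Thus for all $z$,

$$\max\{|\chi_0(z)|,e^{-z^2/2}\}\le(1+z^2/100)^{-1/2}.$$

For $n\ge10$ and $z=s/\sqrt n$, Bernoulli's inequality shows that the $(n-2)$-th power of the right side is at most $B(s)=(1+s^2/1000)^{-4}$.

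Let $f_n$ be the density of $n^{-1/2}$ times the sum of $n$ independent copies of $(\xi,\eta)$. Put $N_k(x)=\int y^kf_n(x,y)\,dy$. With $\chi_k=\chi_k(s/\sqrt n)$, the Fourier transforms of these functions are

$$\widehat N_0=\chi_0^n,\qquad\widehat N_1=\sqrt n\,\chi_1\chi_0^{n-1},\qquad\widehat N_2=\chi_2\chi_0^{n-1}+(n-1)\chi_1^2\chi_0^{n-2}.$$

By (11),

$$|\widehat N_0-e^{-s^2/2}|+|\widehat N_1|+|\widehat N_2-\widehat N_0|\le Cn^{-1/2}(1+s^4)B(s).$$

The right side remains integrable after multiplication by $1+|s|$. By Fourier inversion, $N_0$ and $N_2$ differ from the standard normal density by $O(n^{-1/2})$ in $C^1(\mathbb R)$, and $N_1=O(n^{-1/2})$ in the same norm. So for large $n$ the function $\widetilde W=N_2-N_1^2/N_0$ satisfies

$$|(\log\widetilde W)'(0)|\le C_1/\sqrt n.\tag{12}$$

*Step 2: tilting.* Fix orthonormal $u,v$, and put $T=u^TX_1$ and $Y=v^TX_1$. Shifting and rescaling $T$ does not affect the sign of $I$, so assume that $T$ has mean zero and variance one. Let $T_n$ be the corresponding sum of $n$ terms. From now on, $W$ and $I$ refer to the sum.

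Put $\Lambda(\theta)=\log\mathbb Ee^{\theta T}$ and $\sigma_\theta^2=\Lambda''(\theta)$. Every $t>0$ interior to the range of $T_n$ equals $n\Lambda'(\theta)$ for some $\theta>0$. This is standard if $\Lambda$ is finite on $(0,\infty)$. Otherwise, log-concavity makes the tilted density nondecreasing at the right endpoint of the domain of $\Lambda$. Then $\Lambda$ and $\Lambda'$ tend to infinity there, and the claim follows again.

Tilt the law of $(T,Y)$ by $e^{\theta T}$. The tilted law is log-concave. Let $\xi$ be the standardized $T$, and let $\eta$ be the standardized residual of $Y$ after linear regression on $T$, both under the tilted law.

Tilting multiplies the section of the sum at $t'$ by a constant times $e^{\theta t'}$. Adding an affine function of $T_n$ to the second coordinate does not change its conditional variance. Hence

$$W(t')=\text{const}\cdot e^{-\theta t'}\,\widetilde W\Big(\frac{t'-t}{\sigma_\theta\sqrt n}\Big).$$

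The functions $m_k$ are continuously differentiable by Step 1, so $I=W'$. By (12), $I\ge0$ at $t$ implies

$$\theta\sigma_\theta\le C_1/n.\tag{13}$$

All tilted laws are log-concave, so their third standardized moments are bounded. That is, $|\Lambda'''|\le2A(\Lambda'')^{3/2}$ for an absolute constant $A$. Integration gives $|1/\sigma_{\theta'}-1|\le A\theta'$ for $0\le\theta'\le\theta$.

Let $n\ge4AC_1$ and suppose that (13) holds. Then $|1-\sigma_\theta|\le A\theta\sigma_\theta\le1/4$, whence $\theta\le4C_1/(3n)\le1/(3A)$. It follows that $\sigma_{\theta'}\le3/2$ on $[0,\theta]$, and

$$t=n\Lambda'(\theta)\le\tfrac94\,n\theta\le3C_1.$$

Thus $I<0$ at every interior point $t>3C_1$. By the Berry–Esseen theorem, $\mathbb P[T_n>3C_1]>1/2-C/\sqrt n$ for a suitable absolute $C$. For $p\le1/2-C/\sqrt n$, the upper $p$-quantile of $T_n$ therefore exceeds $3C_1$. Since $u,v$ were arbitrary, Lemma A.2(a) shows that the contour is smooth.

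*Step 3: sharpness.* Let $X_1$ have two independent standard exponential coordinates. For $n=1$ the direction $-e_1$ is a cliff with $I>0$. By Theorem 3.2(ii), no positive bound is valid.

For general $n$, take $u=(1,1)$ and $v=(1,-1)$, and let $S$ be the sum. Then $u^TS$ is a gamma variable $\Gamma$ with shape $2n$, and it is independent of $v^TS/u^TS$. Hence $W_{u,v}(t)$ is proportional to $t^{2n+1}e^{-t}$, which is strictly increasing on $(0,2n+1)$.

By Lemma A.2(b), the contours can be smooth at all levels below $p_0$ only if $p_0\le\mathbb P[\Gamma>2n+1]$. The median of $\Gamma$ is less than $2n$, so Stirling's formula gives

$$p_0\le\tfrac12-\mathbb P[2n<\Gamma<2n+1]\le\tfrac12-c/\sqrt n$$

for an absolute constant $c>0$. ∎
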